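# Sharp Thresholds for Compact Markov State Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction should shrink a Markov decision process (MDP) while keeping it Markov. We determine how far these goals are compatible in the worst case. We study memoryless, time-independent, possibly randomized encoders that must retain a given label, such as the optimal action. The *Markov defect* of an encoder is the average total variation by which $k$ steps of abstract history change the prediction of the next $h$ steps. On stationary data from the uniform policy, the defect has a sharp threshold at

$$\varepsilon^*=1-\frac1{k+1}-\frac1{h+1}+\frac1{k+h+1}.$$

Every finite MDP has an abstraction with defect at most $\varepsilon^*+\delta$ whose size is bounded independently of the number $|X|$ of ground states. The worst-case size is a tower of twos with height of order $1/\delta$, and we find the leading constant. For any tolerance below $\varepsilon^*$, there are MDPs with a fixed number of labels and actions that require $|X|^{1-o(1)}$ abstract states. In the same setting, the threshold for $n$-step rollouts of an abstract model is $1-2^n/(n+1)!$. Stacking $r$ abstract frames lowers the threshold for next-step prediction to order $1/r$, but never to zero.

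## 1 Introduction

An agent that learns from rich observations asks two things of its encoder. The encoder should discard most of the observation, and the process it outputs should remain Markov. Allen et al. (2021) gave sufficient conditions for the second property and turned them into a training objective. They proposed Markov abstraction as a target that is less restrictive than bisimulation and avoids reconstructing the observation. Their theorem certifies an abstraction once it has been found. It does not say whether a small one exists.

The exact Markov property is fragile, so the useful question is approximate. For preserving *values*, the answer is known: at any fixed accuracy, the number of abstract states need not depend on the size of the environment (Hutter, 2016). There is reason to hope for the same with the Markov property. An abstraction is tested only against its own history, so it can hide the information that would expose it.

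We show that this hope is correct above an explicit error level and false below it. For next-step prediction, the threshold is $1/3$ against one step of history and $1/2$ against the whole history. Below the threshold, a memoryless encoder that supports the optimal policy can be forced to use almost as many bits as the ground state. This happens in MDPs where a constant number of abstract states suffices to act optimally.

The general threshold has a simple meaning. Give consecutive timesteps independent random ranks. Then $\varepsilon^*$ is the probability that the present is outranked both by one of the $k$ past steps and by one of the $h$ future steps. Our upper bound uses an encoder that chooses its resolution at random and can fail substantially only on this event. Our main contribution is the converse: an MDP in which *every* encoder behaves as though it had chosen such a rank.

## 2 Background

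We consider an MDP $M=(X,A,R,T,\gamma)$ with finite state and action sets. We write $\mathrm{TV}$ for total variation distance. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, and let $\log^*N$ be the least $i$ with $\mathrm{tow}(i)\ge N$.

In the *offline setting*, actions are uniformly random and $x_0$ is drawn from a stationary distribution of the resulting chain. All statements refer to this setting unless they say otherwise.

### 2.1 State Abstraction

An abstraction is a map $\phi:X\to\Pr(Z)$, and its size is $|Z|$. At each timestep the agent draws $z_t\sim\phi(x_t)$ with fresh randomness. Equivalently, it applies a deterministic encoder in a Block MDP whose sensor appends independent noise to $x_t$. Deterministic maps $X\to Z$ are a special case. The class $\Pi_\phi$ contains the policies that depend only on the current abstract state.

A constant abstraction produces a Markov process, so we must specify something to be kept.

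**Definition 1 (Label Preservation).** *Given a label $\ell:X\to\{1,\dots,m\}$, an abstraction is label-preserving if $\ell(x_t)$ is a function of $z_t$.*

The label might record rewards, an optimal action, or rounded values of $Q^*$.

## 3 Related Work

### 3.1 Bisimulation and Kinematic Inseparability

Approximate bisimulation asks that the abstract state predict the next abstract state nearly as well as the ground state does (Dean et al., 1997; Gelada et al., 2019). The Inverse Model and Density Ratio conditions of Allen et al. (2021) impose a similar requirement backward in time. Kinematic inseparability uses both directions (Misra et al., 2020). Our encoder is built from rounded versions of these refinements. Each of these conditions is stronger than the Markov property of the abstract process, so lower bounds for them do not imply ours (Section 4.2).

### 3.2 Value-Preserving Abstraction

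States with similar optimal action values can be merged at little cost (Li et al., 2006; Abel et al., 2016). Hutter (2016) and Majeed and Hutter (2021) obtain size bounds that hold uniformly over environments by giving up the Markov property. These are the closest earlier size bounds. We identify how much of the property such a bound must give up.

### 3.3 Lumpability

When a function of a Markov chain is Markov is a classical question (Kemeny and Snell, 1960; Gurvits and Ledoux, 2005). Work on the approximate version gives aggregation objectives (Geiger, 2022), error bounds for a given aggregation (Michel and Siegle, 2024), and recovery guarantees under low-rank structure (Zhang and Wang, 2020). We know of no published result that determines the smallest error achievable at bounded size. Sharan et al. (2018) show that a window of length $O(\varepsilon^{-1}\log|X|)$ predicts a hidden Markov process with average KL error $\varepsilon$. Our window length does not depend on $|X|$, because we may refine what is observed.

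### 3.4 Other Techniques

Iterated refinement and tower bounds are familiar from regularity lemmas (Gowers, 1997; Tao, 2006). Revealing a random amount of information is familiar from correlation rounding (Raghavendra and Tan, 2012). Our hard MDP borrows the row-versus-column test for bivariate polynomials (Arora and Safra, 1998; Polishchuk and Spielman, 1994) and polynomial masking from secret sharing (Ben-Or et al., 1988).

## 4 Approximately Markov Abstractions

**Definition 2 (Markov Defect).** *Let $U=(z_{t-k},a_{t-k},\dots,z_{t-1},a_{t-1})$ be the past and $V=(a_t,z_{t+1},\dots,a_{t+h-1},z_{t+h})$ the future. Define*

$$\Delta^{k,h}:=\sup_{t\ge k}\ \mathbb E\,\mathrm{TV}\big(\Pr(V\mid U,z_t),\ \Pr(V\mid z_t)\big),\qquad \Delta^{\infty,h}:=\sup_k\Delta^{k,h}.$$

For $h=1$, this is the average violation of the equation $T^{(k)}=T$ in Definition 1 of Allen et al. (2021), applied to the abstract process. The expectation also equals the distance between the law of $(U,z_t,V)$ and $\Pr(z_t)\Pr(U|z_t)\Pr(V|z_t)$. It is therefore symmetric in past and future.

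### 4.1 The Compression Threshold

Fix $h\ge1$ and $k\in\{1,2,\dots,\infty\}$. Let $f(y)=(1-y^k)(1-y^h)$, reading $y^\infty$ as $0$. Define

$$\varepsilon^*:=\int_0^1 f=1-\frac1{k+1}-\frac1{h+1}+\frac1{k+h+1},\qquad c^*:=\frac12\Big(\int_0^1\sqrt{|f'|}\Big)^2 .$$

**Theorem 1.** *The following hold, with $\delta\to0$ in parts 1 and 2.*

1. ***Compression above the threshold.*** *Every MDP with $m$ labels has a label-preserving abstraction with $\Delta^{k,h}\le\varepsilon^*+\delta$ and*
$$\log^*|Z|\le \frac{c^*+o(1)}{\delta}+\log^*(m|A|).$$
*The $o(1)$ term does not depend on the MDP. For $k=\infty$, a single abstraction achieves this for every initial distribution and every policy in $\Pi_\phi$.*

2. ***Optimal tower height.*** *There are MDPs with $\log^*(m|A|)=o(1/\delta)$ in which every label-preserving abstraction with $\Delta^{k,h}\le\varepsilon^*+\delta$ has $\log^*|Z|\ge(c^*-o(1))/\delta$.*

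3. ***Incompressibility below the threshold.*** *For every $\varepsilon<\varepsilon^*$, there are a constant $m$ and MDPs with $m$ labels, $m$ actions and $|X|\to\infty$, in which every label-preserving abstraction with $\Delta^{k,h}\le\varepsilon$ has $|Z|\ge|X|^{1-o(1)}$.*

*In parts 2 and 3, the label is the unique optimal action, and it determines $Q^*$.*

| History $k$ | Future $h$ | Threshold $\varepsilon^*$ | Tower constant $c^*$ |
|---|---|---|---|
| $1$ | $1$ | $1/3$ | $4/9$ |
| $\infty$ | $1$ | $1/2$ | $1/2$ |
| $\infty$ | $h$ | $h/(h+1)$ | $2h/(h+1)^2$ |

The lower bounds also apply to the belief-based Definition 2 of Allen et al. (2021). The future is generated from $(x_t,z_t)$, so $\mathbb E\,\mathrm{TV}(\Pr(x_t|U,z_t),\Pr(x_t|z_t))$ is at least the defect for every $h$.

A model-based agent cares about whole trajectories. The *$n$-step rollout error* of an MDP $\widehat M$ on $Z$ is the total variation distance between the true law of $(z_0,a_0,\dots,z_n)$ and its law in $\widehat M$, both under uniform actions.

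**Theorem 2.** *Let $n\ge2$ and $\varepsilon_n:=1-2^n/(n+1)!$.*

1. *If $\varepsilon>\varepsilon_n$, every MDP has a label-preserving abstraction whose induced abstract MDP has rollout error at most $\varepsilon$, with size bounded in terms of $n,\varepsilon,m,|A|$.*
2. *If $\varepsilon<\varepsilon_n$, there are MDPs with fixed $m=|A|$ and $|X|\to\infty$ in which rollout error at most $\varepsilon$, for any label-preserving abstraction and any $\widehat M$, requires $|Z|\ge|X|^{1-o(1)}$.*

This threshold exceeds $0.99$ from $n=7$ on.

A common remedy for non-Markov states is frame stacking. Let $\Delta_r$ be the supremum over $t\ge r-1$ of the expected total variation between two conditional laws of $(a_t,z_{t+1})$. The first is given the whole abstract history, and the second is given only $(z_{t-r+1},a_{t-r+1},\dots,z_t)$.

**Theorem 3.** *If $\varepsilon>1/(r+1)$, every MDP has a label-preserving abstraction, with size bounded in terms of $r,\varepsilon,m,|A|$, such that $\Delta_r\le\varepsilon$ for every initial distribution and every policy in $\Pi_\phi$. If $\varepsilon<1/(2r)$, there are MDPs with fixed $m,|A|$ and $|X|\to\infty$ in which every label-preserving abstraction with $\Delta_r\le\varepsilon$ has $|Z|\ge|X|^{1/r-o(1)}$.*

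Sections 5 and 6 give the constructions, and Appendix A contains the proofs.

### 4.2 A Shift Register Example

Let $s_t$ be independent uniform symbols from $\{1,\dots,m\}$. Let $x_t=(s_{t-1},s_t,s_{t+1})$ and $z_t=s_t$. The ground state determines both neighboring abstract states, while $z_t$ says nothing about either. Bisimulation and the Density Ratio condition therefore fail badly. Yet every Markov defect is zero.

So a lower bound cannot rest on showing that predictive information was discarded. It must show that the encoder's *own past and future outputs* reveal the loss.

## 5 Building an Optimal Abstraction

Fix a range $w$, a precision $\zeta$, and a number of resolutions $K$. To *round* a vector in $[0,1]^e$, round each coordinate down to a multiple of $\zeta/e$. Vectors with the same rounding are within $\zeta$ in $\ell_1$ distance.

**Refinement.** Let $\psi_0=\ell$. Let $\psi_{i+1}(x)$ consist of $\psi_i(x)$ and the roundings of two vectors.

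- The *forward vector* lists, for every open-loop sequence of $w$ actions taken from $x$, the law of the next $w$ values of $\psi_i$.
- The *backward vector* is the offline law of the previous $w$ actions and values of $\psi_i$, given that the current state is $x$. It is arbitrary if $x$ has stationary probability zero.

**Random resolution.** Choose $0=y_0\le\dots\le y_K=1$. At each timestep, draw $i_t\in\{0,\dots,K-1\}$ with $\Pr(i_t=i)=y_{i+1}-y_i$, and output

$$z_t:=(i_t,\ \psi_{i_t}(x_t)).$$

If $i_t$ exceeds all the future resolutions, then $z_t$ predicts the future almost as well as $x_t$ does. If it exceeds all the past resolutions, the same holds for the past. Either event makes past and future nearly independent given $z_t$.

## 6 An Incompressible MDP

In our hard MDP, each state contains polynomials of increasing size. Nearby states hold random rows and columns of these polynomials, stored inside smaller polynomials of their own. An encoder that keeps one level thereby reveals evidence about the next.

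The parameters are a range $w$, a branching factor $b\ge2$, an integer $D$, and a number of levels $J$. Set

$$\nu=b^{w-1},\quad p=2w\nu,\quad d=200p,\quad d_j=8^{j+1}d,\quad \theta_j=Dj^2,\quad g(j)=\lfloor\log_2j\rfloor .$$

For $1\le j\le J$, let $\mathbb F_j$ be the field with $2^{2\theta_j}$ elements. A *level-$j$ polynomial* is an element of $\mathbb F_j[u,v]$ with $\deg_u<d$ and $\deg_v<d_j$. Its coefficients on monomials $u^ev^{e'}$ with $\min(e,e')<2\nu$ form its *pad*. The other coefficients form its *payload*.

**Packets.** Each time $t\in\mathbb Z$ independently draws, for every $j$, a polynomial $\Gamma_t^j$ with uniform pad and zero payload. A *packet* of $t$ contains, for every $j$, a *row* $(\alpha,\Gamma_t^j(\alpha,\cdot))$ and a *column* $(\beta,\Gamma_t^j(\cdot,\beta))$. The *seeds* $\alpha,\beta\in\mathbb F_j$ are fresh and uniform.

Time $t$ sends an ordered bundle of $\nu$ packets to $t+1$, and another to $t-1$. If a bundle has traveled fewer than $w$ steps, its recipient cuts it into $b$ equal blocks and passes a copy of one block onward in the same direction. The block is chosen uniformly and independently, and its index is not sent. Thus time $t$ holds one nonempty bundle from each of $t\pm1,\dots,t\pm w$, and at most $p$ packets in all.

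**States.** List the packets held at time $t$ in a fixed order. Assign their level-$j$ rows to level $j-1$, and their level-$j$ columns to level $g(j)$. Let $S_t^0$ be the bit string assigned to level $0$. For $j\ge1$, let

$$S_t^j:=\Gamma_t^j+C(u,v)\prod(u-\alpha)(v-\beta). \tag{1}$$

The product runs over the level-$j$ seeds of the $2\nu$ packets created by $t$. The polynomial $C$ is chosen so that the payload of $S_t^j$ spells the material assigned to level $j$, followed by zeros. The added term vanishes on every queried line, so the packets of $t$ are also rows and columns of $S_t^j$.

The ground state is $x_t=(S_t^0,\dots,S_t^J)$, and $X$ is its support. Lemma A.3 shows that this is a stationary Markov chain. The label is $S_t^0$, whose length does not depend on $J$. There is one action for each label. Actions do not affect transitions, and the reward is $1$ for naming the current label and $0$ otherwise. Hence $Q^*(x,a)=\mathbb 1[a=\ell(x)]+\gamma/(1-\gamma)$.

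**Depth.** Fix any label-preserving abstraction, and define the lists

$$L_j(z):=\{s:\Pr(S_t^j=s\mid z_t=z)\ge2^{-\theta_j}\},\qquad |L_j(z)|\le2^{\theta_j}.$$

The *depth* $\kappa_t$ is the largest $j\le J$ such that $S_t^i\in L_i(z_t)$ for all $0\le i\le j$. Label preservation gives $\kappa_t\ge0$.

Let $\kappa^-$ be the largest of the $k$ preceding depths, and $\kappa^+$ the largest of the $h$ following depths. We call $t$ *exposed* if

$$\kappa_t<J,\qquad \kappa_t\le\max(\kappa^-,\kappa^+),\qquad g(\kappa_t+1)\le\min(\kappa^-,\kappa^+). \tag{2}$$

Since $g(j+1)\le j$, the last two conditions hold whenever $\kappa_t\le\min(\kappa^-,\kappa^+)$.

At an exposed time, one side nearly knows a row of $S_t^{\kappa_t+1}$, and the other nearly knows a column. These agree at their crossing point, and $z_t$ knows too little to explain the agreement. The chain also mixes so quickly that successive depths behave like independent draws. An encoder therefore cannot coordinate its depths to avoid exposure.

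## 7 Conclusion

We have determined the error at which bounded-size Markov abstraction becomes possible, for every length of history and prediction, and the tower height needed to approach that error. Below it, an encoder can be forced to use nearly all the bits of the ground state. Any general guarantee of compact and accurate Markov abstraction by such encoders must therefore assume structure in the environment.

Our hard MDPs use many labels, with the number depending on the tolerance. Our upper bounds use randomized encoders. The exact thresholds for few labels, for deterministic encoders, and for stacks of two or more frames remain open. Encoders with a clock or recurrent memory are outside our scope.

## Appendix A: Proofs

### A.1 Upper Bounds

The first lemma supplies the constant $c^*$ for both the upper and the lower bound.

**Lemma A.1.** *Let $E(x,y)=(y-x)\Psi(x,y)$. Suppose $\Psi$ is continuous on $0\le x\le y\le1$, positive when $x<y<1$, and satisfies $\Psi(y,y)=|f'(y)|$. Put $e_i=\int_{y_i}^{y_{i+1}}E(y_i,y)\,dy$. Then the minimum of $\sum_ie_i$ over $0=y_0\le\dots\le y_K=1$ is $(c^*+o(1))/K$.*

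**Proof.** As the mesh tends to zero, uniform continuity gives, uniformly in $i$,

$$\sqrt{e_i}=\int_{y_i}^{y_{i+1}}\sqrt{|f'|/2}+o(y_{i+1}-y_i).$$

For the upper bound, fix $\tau>0$ and choose intervals with equal integrals of $\sqrt{|f'|/2}+\tau$. Their mesh tends to zero, so $\sqrt{e_i}\le(\sqrt{c^*}+\tau)/K$ for large $K$. Then let $\tau\to0$.

Minimizing partitions therefore have $\sum e_i\to0$. By positivity and compactness, their mesh tends to zero. Cauchy–Schwarz gives $K\sum e_i\ge(\sum\sqrt{e_i})^2\to c^*$. ∎

Now consider the abstraction of Section 5. Resolutions are visible in the abstract states, and future resolutions are independent of the history. The defect is therefore the average of the defects conditional on the present and future resolutions. Offline, all resolutions are independent of the ground trajectory, so we may condition on all of them.

**Lemma A.2.** *The abstraction of Section 5 has the following properties.*

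1. *If $h\le w$ and $i_t$ exceeds the next $h$ resolutions, the conditional defect is at most $\zeta$. This holds for every history length, initial distribution, and policy in $\Pi_\phi$.*
2. *Offline, if $k\le w$ and $i_t$ exceeds the previous $k$ resolutions, the conditional defect is at most $\zeta$.*
3. *$\log^*|Z|\le K+\log^*(m|A|)+\log^*(K/\zeta)+O_w(1)$.*

**Proof.** (1) The future abstract states are functions of $\psi_{i_t-1}$. Given $(x_t,z_t)$, the probability of a value of $V$ is an open-loop probability times a product of policy probabilities. That product is at most one and depends only on $(z_t,V)$. Ground states consistent with $z_t$ have the same rounded forward vector, so their laws of $V$ are within $\zeta$ of each other. Both $\Pr(V|U,z_t)$ and $\Pr(V|z_t)$ are mixtures of these laws.

(2) The past and future are independent given $x_t$. Apply the same mixture argument to the backward vectors, and use the symmetry of the defect.

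(3) Suppose $W\ge2$ bounds $|A|$, $K$, $1/\zeta$ and the number of values of $\psi_i$. Each vector has at most $W^{2w}$ coordinates. So $K$ times the number of values of $\psi_{i+1}$ is at most

$$W^2(1+W^{2w+1})^{2W^{2w}}\le W':=2^{W^a}$$

for an integer $a=a(w)$. Since $(W')^{2a}\le2^{W^{2a}}$, each refinement raises $\log^*(W^{2a})$ by at most one. ∎

**Proof of Theorem 1, part 1.** Take $w=\max(k,h)$, or $w=h$ if $k=\infty$, and take $\zeta=K^{-2}$. For $k=\infty$, use only part 1 of Lemma A.2. Given $i_t=i$, the probability that no applicable part bounds the conditional defect is $f(y_i)$. Hence

$$\Delta^{k,h}\le\sum_i(y_{i+1}-y_i)f(y_i)+\zeta .$$

By Lemma A.1 with $E(x,y)=f(x)-f(y)$, the best partition makes this $\varepsilon^*+(c^*+o(1))/K$. So $K=(c^*+o(1))/\delta$ suffices, and Lemma A.2(3) bounds the size. ∎

**Proof of Theorem 2, part 1.** Take $w=n$ and uniform resolutions. Exactly $2^n$ orderings of $n+1$ distinct numbers have no interior local minimum, namely those that rise and then fall. So $i_0,\dots,i_n$ are distinct and have this shape with probability at least $1-\varepsilon_n-(n+1)^2/K$.

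The resolutions have the same law in the true process and in the induced abstract MDP. Condition on a sequence of this shape. Each interior $i_t$ exceeds either $i_{t+1}$ or all earlier resolutions. By Lemma A.2, replacing the history-dependent transitions by Markov ones, one at a time, changes the trajectory law by at most $n\zeta$. Take $K$ large and $\zeta$ small. ∎

**Proof of Theorem 3, upper bound.** Take $w=r$ and uniform resolutions, and condition on $i_{t-r+1},\dots,i_{t+1}$. Except with probability $1/(r+1)+(r+1)^2/K$, their maximum is attained only at some $s\le t$.

In that case, by the proof of Lemma A.2(1), the law of $(a_s,\dots,z_{t+1})$ given the history through $z_s$ is within $\zeta$ of a law depending only on $z_s$. So the trajectory law is within $\zeta$ of one whose last transition uses a kernel $q$ of the stacked frames. The prediction from the whole history is then within $2\zeta$ of $q$ on average. By convexity, so is the prediction from the stacked frames. The conditional defect is thus at most $4\zeta$. Take $K$ large and $\zeta$ small. ∎

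### A.2 Properties of the Hard MDP

We first check that Section 6 defines a Markov chain, and then show that it mixes quickly. Let $\Omega_t$ denote all the randomness drawn at time $t$. It consists of $\Gamma_t$, the *left coins* (seeds and block choices for bundles sent left), and the *right coins*. Let $O_t^\pm$ be everything that $t$ sends to $t\pm1$. Then $O_t^+$ is a function of $\Omega_{\le t}$, and $O_t^-$ is a function of $\Omega_{\ge t}$.

**Lemma A.3.** *The process $(x_t)$ is a well-defined stationary Markov chain. The coins of time $t$ are independent of $(x_t,\Omega_{<t},\Omega_{>t})$.*

**Proof.** Measure lengths in elements of $\mathbb F_j$. A level-$(j+1)$ row has length at most $4(8d_j+1)\le33d_j$. The columns of one packet that are assigned to level $j$ have total length at most $2^j4^{j+1}(d+1)\le d_j$. The payload has length $(d-2\nu)(d_j-2\nu)\ge50pd_j$, so the material fits.

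Multiplying by a monic polynomial of degree $2\nu$ and discarding the lowest $2\nu$ coefficients is a unitriangular map. Applying this in each variable shows that exactly one $C$ with $\deg_u<d-2\nu$ and $\deg_v<d_j-2\nu$ gives the required payload in (1). Each $x_t$ is a fixed function of $\Omega_{t-w},\dots,\Omega_{t+w}$, so the process is stationary.

Let $\mathrm{pad}_t$ collect the pads of all the $S_t^j$. It equals $\Gamma_t$ plus a function of the other randomness, so it is uniform and independent of that randomness. Hence these five objects are mutually independent:

$$\Omega_{<t},\qquad \text{left coins of }t,\qquad \mathrm{pad}_t,\qquad \text{right coins of }t,\qquad \Omega_{>t}.$$

The state $x_t$ is in bijection with $(O_{t-1}^+,\mathrm{pad}_t,O_{t+1}^-)$. This proves the claim about the coins. It also shows that, given $x_t$, the first two objects are independent of the last two.

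Packets can be read from the $S_t^j$, so $O_t^-$ is a function of $x_t$ and the left coins. All earlier states are functions of $O_t^-$ and $\Omega_{<t}$. The mirror statement holds for later states. Past and future are therefore independent given $x_t$. ∎

Write $\|\cdot\|$ for the $L^2$ norm. The *maximal correlation* $\rho(Y;Y')$ is the least $\rho$ such that $\|\mathbb E[F(Y)|Y']-\mathbb EF\|\le\rho\|F\|$ for all $F$. It is symmetric and does not increase when either variable is processed. For a tuple of independent pairs, it equals the largest of the individual values (Witsenhausen, 1975).

**Lemma A.4.** *Let $\lambda^2=2\nu\,2^{-2D}$ and $\lambda'^2=1/b+\lambda^2$. Then $\rho(x_0;x_1)\le2(\lambda+\lambda')$.*

**Proof.** *Fresh bundles.* Fix any payloads, let the pads be uniform, and read $\nu$ packets using independent uniform seeds. We claim that the maximal correlation between the pads and this bundle is at most $\lambda$.

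Given its seeds, the bundle reveals the coset of the pads modulo the subgroup $N$ of pads that vanish on all queried lines. Conditional expectation keeps the characters that are trivial on $N$ and kills the others. By Parseval's identity, it suffices to show that each nontrivial character is trivial on $N$ with probability at most $\lambda^2$.

At some level $j$, such a character has the form $(-1)^{\mathrm{Tr}\,\xi}$ for a nonzero $\mathbb F_j$-linear functional $\xi$. If it is trivial on $N$, then $\xi$ vanishes on the level-$j$ part of $N$. Choose a pad monomial with $\xi(u^ev^{e'})\ne0$. The polynomial

$$u^{\max(e-\nu,0)}\,v^{\max(e'-\nu,0)}\prod_{i=1}^{\nu}(u-\alpha_i)(v-\beta_i)$$

has zero payload and lies in $N$. Its image under $\xi$ is a polynomial of degree at most $2\nu$ in the seeds, and one of its coefficients is $\xi(u^ev^{e'})$. By the Schwartz–Zippel lemma, it vanishes with probability at most $2\nu/|\mathbb F_j|\le\lambda^2$.

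*Relayed bundles.* The blocks $Y_1,\dots,Y_b$ of a bundle are i.i.d. given the polynomials $\Gamma$ of its source. For $F$ with mean zero and norm one, the preceding claim gives

$$\Big\|\frac1b\sum_iF(Y_i)\Big\|^2\le\frac1b+\big\|\mathbb E[F(Y_1)|\Gamma]\big\|^2\le\lambda'^2 .$$

So a bundle and its forwarded block have maximal correlation at most $\lambda'$.

*Combining the two.* Write $I=O_{-1}^+$, $B=O_1^-$ and $O_0^+=(Y,Y')$, where $Y$ is the fresh bundle and $Y'$ the relayed part. Bundles from different sources are independent, so $\rho(I;Y')\le\lambda'$.

Let $F$ be a function of $x_0$. Conditioning on $(I,B)$ fixes the payloads and makes $Y'$ independent of $(x_0,Y)$. The claim about fresh bundles gives

$$\big\|\mathbb E[F|I,B,Y,Y']-\mathbb E[F|I,B]\big\|\le\lambda\|F\|.$$

The variables $Y$, $B$ and $(I,Y')$ are mutually independent. Taking conditional expectations given $(Y,Y',B)$ therefore yields

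$$\big\|\mathbb E[F|O_0^+,B]-\mathbb E[F|B]\big\|\le(\lambda+\lambda')\|F\|.$$

Symmetrically, for a function $F'$ of $x_1$, the variable $\mathbb E[F'|O_0^+,B]$ is within $(\lambda+\lambda')\|F'\|$ of $\mathbb E[F'|O_0^+]$.

Finally, $x_0$ is a function of $(\Omega_{\le0},B)$, and $x_1$ is a function of $(\Omega_{\ge1},O_0^+)$. They are thus independent given $(O_0^+,B)$. Since $O_0^+$ and $B$ are independent, we obtain $|\mathbb EFF'-\mathbb EF\,\mathbb EF'|\le2(\lambda+\lambda')\|F\|\|F'\|$. ∎

### A.3 Detecting Exposed Timesteps

The next lemma turns agreement between a row and a column into a test against any conditionally independent law.

**Lemma A.5.** *Let $U,z,V$ and a level-$j$ polynomial $S$ be jointly distributed under $P$. Let $\mathsf R$ and $\mathsf C$ be a row and a column of $S$, each with a uniform seed independent of $(S,z)$. Let $\Lambda(U)$ and $\Lambda'(V)$ be lists of at most $L$ rows and $L'$ columns. Put $\sigma=(d+d_j)/|\mathbb F_j|$ and*

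$$\mathcal E=\{\mathsf R\in\Lambda(U),\ \ \mathsf C\in\Lambda'(V),\ \ P(S|z)<\tau\}.$$

*For any $s>0$ and any law $Q$ under which $U$ and $V$ are independent given $z$, there is a set $G$ of values of $(U,z,V)$ with*

$$P(\mathcal E\setminus G)\le6s,\qquad Q(G)\le LL'(\tau+\sigma)s^{-6}.$$

**Proof.** Say that a row and a column *agree* if they give the same value at their crossing point. Let $a(z,\mathsf r)$ be the probability, given $z$, that $\mathsf C$ agrees with a fixed row $\mathsf r$.

Draw an independent copy of $(S,\mathsf C)$ given $z$. When $P(S|z)<\tau$, the copied polynomial equals $S$ with probability below $\tau$. Two different polynomials agree at a uniform point with probability at most $\sigma$. Hence

$$\mathbb E\big[a(z,\mathsf R)\,\mathbb 1[P(S|z)<\tau]\big]\le\tau+\sigma. \tag{3}$$

Let $Q_0=P(z)P(U|z)P(V|z)$. Let $G_0$ consist of the triples in the support of $Q_0$ for which some agreeing pair $\mathsf r,\mathsf c$ satisfies

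$$a(z,\mathsf r)\le\frac{\tau+\sigma}{s},\qquad P(\mathsf R=\mathsf r|U,z)\ge\frac sL,\qquad P(\mathsf C=\mathsf c|V,z)\ge\frac s{L'}.$$

The true pair agrees. For each inequality, the probability that $\mathcal E$ holds and the true pair violates it is at most $s$. This follows from (3) for the first inequality, and from the list sizes for the other two. So $P(\mathcal E\setminus G_0)\le3s$.

Under $Q_0$, draw $\mathsf r\sim P(\mathsf R|U,z)$ and $\mathsf c\sim P(\mathsf C|V,z)$ independently. Given $z$, they are independent with the true marginals. So the event that they agree and satisfy the first inequality has probability at most $(\tau+\sigma)/s$. On $G_0$, this event has conditional probability at least $s^2/(LL')$. Therefore $Q_0(G_0)\le LL'(\tau+\sigma)s^{-3}$.

Each of the ratios $Q(z)/P(z)$, $Q(U|z)/P(U|z)$ and $Q(V|z)/P(V|z)$ has $P$-mean at most one. Obtain $G$ by removing from $G_0$ the triples where some ratio exceeds $1/s$. This removes $P$-probability at most $3s$, and $Q\le s^{-3}Q_0$ on $G$. ∎

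We now collect what the lower bounds need. Define the *rank* $\omega_t$ by drawing uniformly between $\Pr(\kappa_t<j)$ and $\Pr(\kappa_t\le j)$ when $\kappa_t=j$. Then $\omega_t$ is uniform on $[0,1]$, and $\kappa_t$ is a fixed nondecreasing function of $\omega_t$.

**Lemma A.6.** *Given $w$ and $\eta\in(0,1)$, one can choose $b$ and $D$, independently of $J$ and with $\log^*m\le\log^*(w/\eta)+O(1)$, so that the following hold for every label-preserving abstraction.*

1. *Let $k,h\le w$, and let $Q$ make $U$ and $V$ independent given $z_t$. Then some set $G$ of values of $(U,z_t,V)$ satisfies $Q(G)+\Pr(\{t\text{ exposed}\}\setminus G)\le\eta$.*
2. *Consider any Boolean combination of the comparisons $\kappa_s\le\kappa_{s'}$, $g(\kappa_s+1)\le\kappa_{s'}$ and $\kappa_s<J$ among $2w+1$ consecutive times. Its probability is at least its probability under independent ranks, minus $\eta$.*
3. *We have $\log_2|X|\ge8^J$ and*
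$$\Pr(\kappa_t=J)\le\min\Big\{|Z|\,2^{-J-1},\ \ \eta+|Z|\,2^{O(J^3)}/|X|\Big\},$$
*where the implied constant depends only on $w$ and $\eta$.*

**Proof.** (1) Take $D\ge\log_2d+7$, so that $\sigma\le2^{-\theta_j}$ at every level. Fix a level $j\ge1$, a past time, a future time, and a choice of which of the two supplies the row.

Use the first packet of $t$ held at each of these times. Its position in the original bundle is determined by coins of other times. By Lemma A.3, its seeds are uniform and independent of $(x_t,z_t)$. Read the candidate rows from the list $L_{j-1}$ at one time, and the candidate columns from $L_{g(j)}$ at the other.

For all $j\ge1$ we have $g(j)^2\le3j/2-1$. This is a direct check for $j<16$, and follows from $g(j)^2\le j$ otherwise. Hence

$$\theta_j-\theta_{j-1}-\theta_{g(j)}\ge Dj/2 .$$

Apply Lemma A.5 with $\tau=2^{-\theta_j}$ and $s=2^{-Dj/14}$, exchanging $U$ and $V$ if the future supplies the row. Its two error terms sum to at most $8s$.

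By (2), if $t$ is exposed then one of these events $\mathcal E$ occurs with $j=\kappa_t+1$. Let $G$ be the union of all the test sets. The total error is at most $16w^2\sum_{j\ge1}2^{-Dj/14}$, which is below $\eta$ for large $D$.

(2) Let $q=2w+1$ and $\rho=\rho(x_0;x_1)$. Divide $[0,1]^q$ into $H^q$ equal cubes. Each rank depends only on its own ground state and fresh noise. By the Markov property, splitting off one time at a time shows that every cube has probability at least $H^{-q}-q\rho$.

There are at most $3q^2$ comparisons. Each depends monotonically on at most two ranks, so it is nonconstant on at most a $2/H$ fraction of the cubes. Summing over the cubes contained in the event loses at most $6q^2/H+qH^q\rho$. Choose $H=\lceil12q^2/\eta\rceil$. By Lemma A.4, we can then choose $b$, and afterward $D$, to make the second term at most $\eta/2$.

(3) The pad of $S_t^J$ has at least $8^J$ uniform coefficients, which gives the bound on $|X|$. Each value of $S_t^J$ has probability at most $2^{-2\theta_J}$, and the lists $L_J(z)$ together contain at most $|Z|2^{\theta_J}$ values. This gives the first bound.

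For the second, call a state *regular* if, within each bundle it holds, the row seeds at every level are distinct. Irregular states have total probability at most $p^2\sum_j2^{-2\theta_j}$, which is at most $\eta$ for large $D$.

Let $\mathcal B$ be the total number of bits in the pads and row polynomials of a state. Pads include all polynomials with $\deg_u<2\nu$. By interpolation, rows from one source with distinct seeds are therefore independent and uniform. Different sources are independent, and $\mathrm{pad}_t$ is independent of them all. So each regular state has probability at most $2^{-\mathcal B}$.

The rest of a state consists of seeds and columns, which take $O(J^3)$ bits. Thus $|X|\le2^{\mathcal B+O(J^3)}$. If $\kappa_t=J$, then $x_t$ lies in $\bigcup_z\prod_jL_j(z)$, a set of at most $|Z|2^{DJ^3}$ states. This gives the second bound.

Finally, $\log_2m\le2Dp(d_1+d+2)$. All the choices above are bounded by a tower of fixed height over $w/\eta$, which gives the bound on $\log^*m$. ∎

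### A.4 Lower Bounds

Write $\Pr_{\rm ind}$ for probability under independent ranks. Let $P$ be the law of $(U,z_t,V)$. Parts 1 and 2 of Lemma A.6 show that every conditionally independent law $Q$ satisfies

$$\mathrm{TV}(P,Q)\ge\Pr\nolimits_{\rm ind}(t\text{ exposed})-2\eta. \tag{4}$$

In particular, the right side is a lower bound on $\Delta^{k,h}$.

**Proof of Theorem 1, part 3.** If $k=\infty$, replace it by a finite $k$ whose threshold still exceeds $\varepsilon$. Take $w=\max(k,h)$ and $\eta=(\varepsilon^*-\varepsilon)/4$.

Time $t$ is exposed if $\kappa_t<J$ and it is outranked on both sides. Under independent ranks, given $\omega_t=y$, it is outranked on both sides with probability $f(y)$. So if $\mathrm{TV}(P,Q)\le\varepsilon$ for some conditionally independent $Q$, then (4) gives

$$\varepsilon\ge\varepsilon^*-\Pr(\kappa_t=J)-2\eta .$$

Thus $\Pr(\kappa_t=J)\ge2\eta$. By Lemma A.6(3), $|Z|\ge\eta\,|X|\,2^{-O(J^3)}$. This is $|X|^{1-o(1)}$ as $J\to\infty$. ∎

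**Proof of Theorem 1, part 2.** Suppose first that $k$ is finite. Fix $0<c<c^*$, and take

$$w=\max(k,h),\qquad \eta=\delta^2,\qquad L=\lfloor c/\delta\rfloor,\qquad J=\mathrm{tow}(L+1)-1.$$

Assume $|Z|\le\mathrm{tow}(L)$. By Lemma A.6(3), $\Pr(\kappa_t=J)\le\mathrm{tow}(L)/\mathrm{tow}(L+2)=o(\delta)$.

Say that a depth $\kappa$ has *scale* $i$ if $\mathrm{tow}(i)\le\kappa+1<\mathrm{tow}(i+1)$. The $L+2$ scales divide the ranks into intervals $[y_i,y_{i+1})$. If $\kappa'$ has scale at least that of $\kappa$, then $\kappa+1<2^{\kappa'+1}$, and so $g(\kappa+1)\le\kappa'$.

Hence the last two conditions of (2) hold if one side outranks $t$ and the other side reaches the scale of $\kappa_t$. Under independent ranks, given $\omega_t=y\in[y_i,y_{i+1})$, this has probability $f(y)+E(y_i,y)$, where

$$E(x,y)=(y^k-x^k)(1-y^h)+(1-y^k)(y^h-x^h).$$

This function satisfies the hypotheses of Lemma A.1. By (4),

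$$\Delta^{k,h}\ge\varepsilon^*+\frac{c^*-o(1)}{L+2}-o(\delta).$$

Since $c<c^*$, this exceeds $\varepsilon^*+\delta$ for small $\delta$.

For $k=\infty$, use $k_0=\lceil\delta^{-2}\rceil$ steps of history. Given $\omega_t=y$, the past outranks $t$ and the future reaches its scale with probability $(1-y^{k_0})(1-y_i^h)$. Dropping the first factor changes the integral by at most $\delta^2$. Lemma A.1 with $E(x,y)=y^h-x^h$ then gives the same conclusion.

In both cases, Lemma A.6 gives $\log^*(m|A|)=o(1/\delta)$. Letting $c\to c^*$ completes the proof. ∎

**Proof of Theorem 2, part 2.** Take $w=n$, and define exposure with $k=h=1$. In $\widehat M$, each consecutive triple of abstract states is conditionally independent given its middle state. Apply Lemma A.6(1) at each interior time, take the union of the test sets, and then apply Lemma A.6(2).

Independent ranks have an interior local minimum with probability $\varepsilon_n$. Such a time is exposed unless its depth is $J$. The rollout error is therefore at least

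$$\varepsilon_n-n\Pr(\kappa_t=J)-(n+1)\eta .$$

With $\eta=(\varepsilon_n-\varepsilon)/(3n+1)$, error at most $\varepsilon$ forces $\Pr(\kappa_t=J)\ge2\eta$. Lemma A.6(3) finishes the proof. ∎

**Proof of Theorem 3, lower bound.** Since $r\varepsilon<1/2$, we can choose a finite $k$ whose threshold for $h=1$ exceeds $r\varepsilon$. Take the chains from Theorem 1, part 3, at tolerance $r\varepsilon$, and hold each state for $r$ steps. The new states are pairs $(x,i)$ with phase $i\in\{1,\dots,r\}$, and the label is $(\ell(x),i)$. A uniform initial phase makes the process stationary. Actions are independent of the states, so we omit them.

Suppose $\Delta_r\le\varepsilon$. At a time $t\ge(k+2)r$, let $\Delta_{r,i}$ be the defect conditional on phase $i$. The phase is visible, so $\sum_i\Delta_{r,i}\le r\varepsilon$. By convexity and stationarity, $\Delta_{r,i}$ also bounds the defect at phase $i$ against any shorter history that contains the stacked frames.

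Group the $r$ abstract states emitted during one hold into a block. This defines a label-preserving abstraction of the original chain with at most $|Z|^r$ states. Consider $k+2$ consecutive blocks. Replace each of the $r$ transitions that generate the last block by its prediction from the stacked frames. This changes the law by at most $r\varepsilon$.

Under the new law, the last block is independent of the first $k$ blocks given the block between them. The proof of Theorem 1, part 3, applies to every such law. Hence $|Z|^r\ge|X|^{1-o(1)}$. ∎
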